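# Sharp limits of model-robust standardization in stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-robust standardization gives consistent and asymptotically normal estimators of four weighted treatment effects in stepped wedge trials, whatever the working outcome model. Its theory fixes the number of periods $J$ and the distribution of cluster-period sizes while the number of clusters $I$ grows. We let both vary and determine how far each conclusion extends. The hard case is the vertical individual-average effect, which has one unknown denominator per period. Suppose the sizes lie in a known interval whose endpoints have ratio $K$. We replace sample ratios by leave-one-cluster-out Chebyshev weights and combine them with a cross-fitted, possibly misspecified working model. In balanced designs with weakly dependent periods, this estimator is consistent when $K=o(I\min\{I,\log J\})$, and otherwise no estimator is uniformly consistent. Under nondegeneracy and Lindeberg conditions, and with a convergent working model, it is asymptotically normal with a consistent standard error when $K=o(I)$ and $\log J\le(1-\epsilon)\kappa_KI$. The constant $\kappa_K$ equals $2\log\{(\sqrt K+1)/(\sqrt K-1)\}$ for $K\le9$ and is asymptotic to $16/K$ for large $K$. This constant is sharp: beyond it every estimator loses a power of $J$, and we find the exact exponent of the minimax risk.

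## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), $I$ clusters are followed for $J$ periods, and randomization decides when each cluster leaves the control condition for good (Hussey & Hughes, 2007). When outcomes come from routine records, a period may be a week or a day, so $J$ can be large even if there are few steps. Sizes can also be very uneven. In the 63-hospital trial reanalyzed by Fang et al. (2025), they run from 2 to 1,977.

If sizes are related to outcomes, different ways of averaging define different treatment effects (Kahan et al., 2023). Fang et al. (2025) distinguished four super-population estimands for SW-CRTs: the horizontal and vertical individual-average effects (h-iATE, v-iATE) and the horizontal and vertical cluster-average effects (h-cATE, v-cATE). Their main result is that a standardization estimator is consistent and asymptotically normal for each estimand under any working regression function. The argument applies the law of large numbers to one period at a time, with $J$ and the cluster distribution fixed.

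Several related methods share this robustness. Chen and Li (2024) studied analysis of covariance for finite-population estimands, whose denominators are known. B. Wang et al. (2024) treated mixed models and estimating equations for cluster-average effects. Roth and Sant'Anna (2023) gained precision from earlier outcomes. Lyu and Wang (2026) added cross-fitted machine learning and correlation weighting for cluster-average effects, with $J$ fixed. To our knowledge, the largest number of periods and the widest range of sizes compatible with such guarantees have not been determined.

The obstacle is the v-iATE, an average of $J-2$ ratios of expectations. Averaging over periods can reduce variance, but it need not reduce ratio bias. This is an incidental parameter problem (Neyman & Scott, 1948), and X. Wang and Hansen (2024) describe a related bias in finely stratified trials. Our remedy, unbiased estimation of an approximating polynomial, is an established idea. Wu and Yang (2019) used Chebyshev polynomials to gain a logarithmic factor in support size estimation. Lee and Weidner (2021) used polynomial approximations to inverse propensity scores, and Beyhum et al. (2026) obtained exponentially small bias in nonlinear panel models. The closest technical work is Vinayak et al. (2019), who bounded the Bernstein coefficients of Chebyshev polynomials and used moment-matching priors for binomial mixtures. Complex-analytic methods for such problems appear in Polyanskiy and Wu (2019). Our problem requires bounds for arbitrary size distributions that have matching exponents and lose no power of $I$.

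In this article, we extend the theorem of Fang et al. (2025) to growing designs, and for the v-iATE we take both of its conclusions to their limits. Theorem 1 is a finite-sample risk bound that does not require the working model to converge. Theorem 2 gives asymptotic normality and a consistent standard error. Theorem 3 shows that no estimator has a wider range of consistency or a larger threshold constant, and it gives the minimax rate on both sides of the threshold. The other three estimands need no polynomial weights and, for bounded $K$, face no such barrier. Proofs are in the appendices.

## 2 Formalizing the estimands in a growing SW-CRT

### 2.1 Notation and general definition

Sums over $j$ run over the $T=J-2$ rollout periods $2,\dots,J-1$. Let $Z_{ij}$ indicate that cluster $i$ has adopted treatment by period $j$. The design fixes the number $n_{zj}\ge1$ of clusters with $Z_{ij}=z$. Put

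$$H=\frac1T\sum_j\Big(\frac1{n_{0j}}+\frac1{n_{1j}}\Big)\ge\frac4I .$$

A design is *balanced* if it has $S\ge2$ sequences of $I/S$ clusters, and each value $n_{1j}=sI/S$, $1\le s<S$, lasts $T/(S-1)$ periods. Then $H\asymp(\log S)/I$. One cluster per sequence is allowed.

Let $N_{ij}$ be the cluster-period size, $X_{ij}$ the baseline covariates, and $Y_{ij}(z)$ the cluster-period mean potential outcome. Write $D_{ij}=(N_{ij},X_{ij},Y_{ij}(0),Y_{ij}(1))$ and $\nu_j=\mathbb EN_{ij}$. For a random variable $U$, write $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $U^\circ=U-\mathbb EU$.

**Assumption 1.** The complete cluster records are independent and identically distributed (i.i.d.) and independent of the adoption times. The observed outcome is $Y_{ij}=Y_{ij}(Z_{ij})$.

**Assumption 2.** There are known integers $1\le a<b$ with $a\le N_{ij}\le b$. Also, $\mathbb E\{Y_{ij}(z)^2\mid N_{ij}\}\le M^2$.

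Set $K=b/a$. The design, the cluster distribution, $J$, $a$ and $b$ may all change with $I$, while $M$ is fixed. We relabel the clusters in order of adoption, breaking ties by the original labels. The records remain i.i.d., and the $Z_{ij}$ become constants.

Let $\gamma_{jj'}$ be the maximal correlation between $D_{ij}$ and $D_{ij'}$, with $\gamma_{jj}=1$. Put $\bar\gamma=T^{-2}\sum_{j,j'}\gamma_{jj'}$ and $\Gamma_{jj'}=\gamma_{jj'}+\bar\gamma$. This notation imposes no restriction, since $\Gamma_{jj'}\le2$ always. We call the periods *weakly dependent* if the row sums of $(\gamma_{jj'})$ are uniformly bounded.

For a contrast $f$ and weights $w_{ij}$, the estimand is

$$\tau=f\{\mu(1),\mu(0)\},\qquad \mu(z)=\frac1T\sum_j\mu_j(z),\qquad \mu_j(z)=\mathbb E\{w_{ij}Y_{ij}(z)\}.$$

### 2.2 Choices of weight and the four estimands

Table 1 gives the four estimands of Fang et al. (2025) in this normalization. There $\bar\nu=T^{-1}\sum_j\nu_j$ and $\bar N=(IT)^{-1}\sum_{i,j}N_{ij}$. The last two columns are used in Section 3.

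**Table 1.** Population weights, sample weights and centering constants.

| Estimand | $w_{ij}$ | $W_{ij}$ | $c_{zj}$ |
|---|---|---|---|
| h-iATE | $N_{ij}/\bar\nu$ | $N_{ij}/\bar N$ | $\mu(z)$ |
| h-cATE | $TN_{ij}/\sum_{j'}N_{ij'}$ | $w_{ij}$ | $0$ |
| v-iATE | $N_{ij}/\nu_j$ | see (2) | $\mu_j(z)$ |
| v-cATE | $1$ | $1$ | $0$ |

For a working function $m_{zij}=m_{zj}(X_{ij},N_{ij})$, the estimator of Fang et al. is

$$\widehat\mu^{\rm aug}(z)=\sum_j\Omega_j\left\{\frac{\sum_iw_{ij}m_{zij}}{\sum_iw_{ij}}+\frac{\sum_{i:Z_{ij}=z}w_{ij}(Y_{ij}-m_{zij})}{\sum_{i:Z_{ij}=z}w_{ij}}\right\}.\tag{1}$$

The $\Omega_j$ sum to one. They are equal for vertical estimands and proportional to $\sum_iw_{ij}$ for horizontal ones.

## 3 Model-robust standardization with polynomial weights

### 3.1 Constructing the estimator

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, where $1\le d<I$. Define

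$$g=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad r(x)=\frac{\mathsf T_d\{(a+b-2x)/(b-a)\}}{\cosh(dg)},\qquad q(x)=\frac{1-r(x)}x=\sum_{k<d}q_kx^k .$$

Because $\cosh g=(a+b)/(b-a)$, we have $r(0)=1$, so $q$ is a polynomial. On $[a,b]$ we have $|r|\le2e^{-dg}$. With $e_k$ the $k$th elementary symmetric polynomial, the v-iATE weights are

$$W_{ij}=N_{ij}\sum_{k<d}q_k\binom{I-1}k^{-1}e_k(N_{lj}:l\ne i).\tag{2}$$

The sum in (2) is independent of cluster $i$ and has expectation $q(\nu_j)=\{1-r(\nu_j)\}/\nu_j$.

Split the clusters into two folds, odd and even in adoption order. Let $\widehat m_{zij}=\widehat m_{zj}(X_{ij},N_{ij})$ be the prediction of a model fitted to the fold that does not contain $i$. Put $\alpha_{zij}=\mathbb I(Z_{ij}=z)/n_{zj}$, and let $\bar\alpha_{zij}$ be the average of $\alpha_{zlj}$ over the clusters $l$ in the fold of $i$. For each estimand, define

$$\widehat\mu(z)=\frac1T\sum_{i,j}W_{ij}\big\{\alpha_{zij}(Y_{ij}-\widehat m_{zij})+\bar\alpha_{zij}\widehat m_{zij}\big\},\qquad\widehat\tau=f\{\widehat\mu(1),\widehat\mu(0)\}.\tag{3}$$

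Centering the predictions within folds follows the cross-estimation idea of Wager et al. (2016).

A larger degree lowers the bias but can inflate the variance. The cost is governed by

$$\Lambda(\lambda)=\sup_{y\ge0}(\lambda y-\log\cosh y)=\tfrac{1+\lambda}2\log(1+\lambda)+\tfrac{1-\lambda}2\log(1-\lambda),\qquad0\le\lambda\le1 .$$

Define

$$\lambda_K=\max\{\lambda\in(0,1]:\Lambda(\lambda)\le g\lambda\},\qquad \kappa_K=2g\lambda_K .\tag{4}$$

Since $\Lambda(\lambda)=\sum_{k\ge1}\lambda^{2k}/\{2k(2k-1)\}$, the ratio $\Lambda(\lambda)/\lambda^2$ increases from $1/2$ to $\log2$. Hence $\kappa_K=2g$ exactly when $K\le9$, and $\kappa_K\sim16/K$ as $K\to\infty$. We also have

$$g\ge2K^{-1/2},\qquad\lambda_K\ge K^{-1/2},\qquad\kappa_K\ge4/K.\tag{5}$$

### 3.2 Specifying the working outcome model

The working model may be a mixed model, a marginal model or any learning algorithm, and it may use all $J$ periods of the training fold. We impose one condition, which truncating the predictions always ensures.

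**Assumption 3.** Almost surely, $\mathbb E(\widehat m_{zij}^2\mid N_{ij},\text{ training fold})\le M^2$.

**Theorem 1 (Risk under any working model).** *Let Assumptions 1–3 hold. Fix $\theta\in(0,1)$, let $I\ge4/(1-\theta)$ and $1\le d\le\theta I$, and put*

$$\zeta=\exp\big[\theta I\Lambda\{d/(\theta I)\}-dg\big].$$

*For the v-iATE, $|\mathbb E\widehat\mu(z)-\mu(z)|\le2Me^{-dg}$ and*

$$\|\widehat\mu(z)-\mu(z)\|^2\le C\Big\{e^{-2dg}+\bar\gamma\zeta^2+(1+\zeta^2)\frac K{T^2}\sum_{j,j'}\frac{\Gamma_{jj'}}{\sqrt{n_{zj}n_{zj'}}}\Big\},$$

*where $C$ depends only on $M$ and $\theta$. For the other three estimands, the risk bound holds with $e^{-2dg}$ and $\zeta$ replaced by zero and with $C$ depending on $M$ and $K$.*

With weakly dependent periods, the v-iATE bound becomes

$$\|\widehat\mu(z)-\mu(z)\|^2\lesssim e^{-2dg}+\zeta^2/T+(1+\zeta^2)KH/T.\tag{6}$$

*Remark 1 (Why sample ratios do not suffice).* Let $N_{ij}=b$ with probability $1/(K+1)$ and $N_{ij}=a$ otherwise. Take $Y_{ij}(1)=\mathbb I(N_{ij}=b)$ and $m=0$. For the v-iATE, $\mu(1)=1/2$. The period-$j$ term of (1) vanishes unless some size equals $b$, so $\mathbb E\widehat\mu^{\rm aug}(1)\le I/(K+1)$. Thus (1) is inconsistent when $K/I\to\infty$, for any $J$. Theorem 3 shows that (3) can remain consistent in this range, even with $J\le I$.

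### 3.3 Variance estimation and asymptotic normality

Let $m_{zj}$ be any nonrandom functions with $\mathbb E(m_{zij}^2\mid N_{ij})\le M^2$. They play the role of the possibly misspecified limit of the working model. Put $\varepsilon_{zj}=\max_i\|w_{ij}(\widehat m_{zij}-m_{zij})\|$ and

$$R_{zij}=w_{ij}\{Y_{ij}(z)-m_{zij}\},\quad G_{zij}=w_{ij}(m_{zij}-c_{zj}),\quad L_i(z)=\frac1T\sum_j\big(\alpha_{zij}R^\circ_{zij}+I^{-1}G^\circ_{zij}\big).$$

We assume that $f$ has uniformly bounded first and second derivatives on a ball of fixed radius around $(\mu(1),\mu(0))$. With $f_1,f_0$ its partial derivatives at that point, set

$$L_i=f_1L_i(1)+f_0L_i(0),\qquad\sigma^2=\sum_i\mathbb EL_i^2,\qquad\bar\sigma^2=\sum_{z,i}\mathbb EL_i(z)^2 .$$

To estimate $\sigma$, put $\widehat R_{zij}=W_{ij}(Y_{ij}-\widehat m_{zij})$ and $\widehat G_{zij}=W_{ij}(\widehat m_{zij}-\widehat c_{zij})$. For the v-iATE, $\widehat c_{zij}$ is the size-weighted mean outcome in arm $z$ and period $j$ of the other fold, or zero if that set is empty. It equals $\widehat\mu(z)$ for the h-iATE and zero for the cluster-average estimands.

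Form $\widehat L_i(z)$ from $L_i(z)$ by two replacements:

- replace $R^\circ_{zij}$ by $\widehat R_{zij}$ minus its mean over the same fold, arm and period;
- replace $G^\circ_{zij}$ by $\widehat G_{zij}$ minus its mean over the same fold and period.

Combine $\widehat L_i(1)$ and $\widehat L_i(0)$ into $\widehat L_i$ using the derivatives of $f$ at $(\widehat\mu(1),\widehat\mu(0))$, and set $\widehat\sigma^2=\sum_i\widehat L_i^2$. The remainders are controlled by

$$\Delta^2=\frac1{T^2}\sum_{z,j,j'}\Gamma_{jj'}\left\{\frac{\varepsilon_{zj}\varepsilon_{zj'}}{\max(n_{zj},n_{zj'})}+\frac K{n_{zj}n_{zj'}}+\frac{K^2}{I\sqrt{n_{zj}n_{zj'}}}\right\}.$$

**Theorem 2 (Asymptotic normality).** *Let Assumptions 1–3 hold and $I\to\infty$. For the v-iATE, suppose $K\le I$, fix $\theta\in(0,1)$, and put $d=\lfloor\theta^2\lambda_KI\rfloor$ and $\beta=e^{-dg}$. For the other estimands, suppose $K$ is bounded and put $\beta=0$. Then, for any sequence of designs,*

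$$\widehat\mu(z)-\mu(z)=\sum_iL_i(z)+O_p(\Delta+\beta),\qquad\sum_i\{\widehat L_i(z)-L_i(z)\}^2=O_p(\Delta^2).\tag{7}$$

*If the $L_i/\sigma$ satisfy the Lindeberg condition and*

$$\Delta+\beta+\bar\sigma^2=o(\sigma),\tag{8}$$

*then $\widehat\sigma/\sigma\to1$ in probability and $(\widehat\tau-\tau)/\widehat\sigma\to\mathcal N(0,1)$ in distribution.*

The next result makes (8) explicit. It covers weak dependence ($\gamma_0=0$), unrestricted dependence ($\gamma_0=1$) and the cases between.

**Corollary 1.** *In the setting of Theorem 2, let the design be balanced and $K=o(I)$. Suppose $\gamma_{jj'}\le\gamma_0+\gamma'_{jj'}$, where $\gamma_0\in[0,1]$ may depend on $I$ and $\gamma'$ is symmetric and nonnegative with bounded row sums. Suppose also that*

1. *$\sigma^2\ge cK(\gamma_0/I+H/T)$ for a fixed $c>0$;*
2. *$\sum_{z,j}\varepsilon_{zj}^2/n_{zj}=o(KTH)$ and, unless $\gamma_0=0$, $\sum_{z,j}\varepsilon^2_{zj}=o(KT)$.*

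*Then (8) holds for the v-iATE if $\limsup\,(\log J)/(\kappa_KI)<\theta^2$. For the other estimands it holds without restriction on $J$.*

The first condition says that $\sigma^2$ has the order of its upper bound. The second asks only for average convergence of the predictions, at no particular rate. Any $\theta<1$ may be used.

*Remark 2 (The Lindeberg condition).* In Corollary 1, suppose the outcomes and the $m_{zj}$ are uniformly bounded. The Lindeberg condition then holds if $\gamma_0=1$ and $K$ is bounded. For the v-iATE with independent periods, it holds if either $K$ or $S$ is bounded. Appendix C verifies both claims.

*Remark 3 (No loss for fixed designs).* Fix $J$ and the cluster distribution, let each $n_{zj}/I$ have a positive limit, and suppose $\sigma^2\asymp1/I$. The conditions of Theorem 2 then hold as soon as $\varepsilon_{zj}\to0$. Estimator (1) is unchanged if each $m_{zj}$ is shifted by a constant so that $\mathbb ER_{zij}=0$. After this shift, the delta method gives (1) the same linear term $\sum_iL_i(z)$. The shift is estimated consistently by the weighted mean training residual, truncated at a large fixed level. With this adjustment, (3) and (1) differ by $o_p(I^{-1/2})$.

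## 4 Implied limits on the number of periods and the range of sizes

We now consider the v-iATE with $f(x,y)=x-y$. Let $\mathcal P$ be the class of cluster distributions with independent periods, $a\le N_{ij}\le b$ and $|Y_{ij}(z)|\le2$. Define the minimax risk over all estimators and a critical degree by

$$\mathcal R=\inf_{\widetilde\tau}\sup_{\mathcal P}\|\widetilde\tau-\tau\|,\qquad d_*=\max\{x\in[0,I]:2I\Lambda(x/I)\le\log(4T)\}.$$

The bounds on $\Lambda$ give $d_*^2\asymp I\min\{I,\log J\}$.

**Proposition 1.** *Let $d=\lfloor d_*\rfloor+1$. For every design, every $I,J,a,b$ and every estimator $\widetilde\tau$,*

$$\sup_{\mathcal P}\Pr\big(|\widetilde\tau-\tau|\ge e^{-dg}/16\big)\ge\frac14-\frac{64\,e^{2dg}}T .$$

**Theorem 3 (Sharp limits).** *Consider balanced designs with $I\to\infty$, where $J$ and $K$ may depend on $I$.*

*(a) $\mathcal R\to0$ if and only if $K=o(I\min\{I,\log J\})$.*

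*(b) If $K=o(I)$ and $\limsup\,(\log J)/(\kappa_KI)<1$, then $\mathcal R\asymp\sqrt{KH/T}$.*

*(c) If the condition in (a) holds and $\liminf\,(\log J)/(\kappa_KI)>1$, then $T\to\infty$ and*

$$\mathcal R=\exp\{-(1+o(1))\,g\,d_*\}.$$

*Moreover, there is an $\eta>0$ such that every estimator has error at least $T^{\eta}\sqrt{KH/T}$, with probability at least $1/4-o(1)$, under some sequence of distributions in $\mathcal P$.*

*Estimator (3), with a suitable degree and any working model satisfying Assumption 3, attains each upper bound. It does so also when the periods are only weakly dependent.*

In $\mathcal P$, the standard error $\sigma$ is always $O(\sqrt{KH/T})$. Part (c) therefore shows that no bias correction can give inference at that scale with a larger threshold constant than $\kappa_K$. When $K\to\infty$ and $\log J=o(I)$, the rate in (c) is

$$\mathcal R=\exp\big\{-(2+o(1))\sqrt{I\log J/K}\big\}.$$

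## 5 Discussion

For a fixed design, the four estimands obey the same asymptotic theory. In a long trial they separate. Take $I\ge5$ and $K$ fixed, and let the number of independent periods grow. Theorem 1 gives consistent estimators of the h-iATE, h-cATE and v-cATE, while Proposition 1 rules out uniformly consistent estimation of the v-iATE. This distinction matters when an estimand is chosen for a trial with few clusters and many short periods.

The results have limits. Bounded sizes are an explicit assumption here, and the weights (2) require the bounds to be known. The gain from many periods relies on weak dependence between them. The lower bounds are worst-case statements, and a smooth model for the expected sizes could remove the barrier. We do not settle the boundary $\log J\sim\kappa_KI$, and we have not studied finite-sample performance by simulation.

## Appendix A. Moment bounds for the polynomial weights

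Fix a period and omit $j$. Put $n=I-1$, $u_l=N_l/\nu-1$ and $v^2=\mathbb Eu_l^2$. Since $\mathbb EN_l^2\le b\nu$, we have $1+v^2\le K$. For a real polynomial $h(u)=\sum_{k\le n}h_ku^k$, define

$$h_{[i]}=\sum_kh_k\binom nk^{-1}e_k(u_l:l\ne i).$$

A symmetric multi-affine function is determined by its diagonal. Hence (2) can be written as

$$W_i=w_iF_{[i]},\qquad F(u)=\nu q\{\nu(1+u)\}=\frac{1-\tilde r(u)}{1+u},\qquad\tilde r(u)=r\{\nu(1+u)\}.$$

Let $\mathcal E$ be a standard exponential variable and put $\ell(x)=v(e^{x/I}-1)^{1/2}$. Given $\mathcal E$, let $U$ be uniform on the complex circle of radius $\ell(\mathcal E)$ about zero. Define $\|h\|_*^2=\mathbb E\{(1+\mathcal E)|h(U)|^2\}$. The first identity below is the classical integral formula for the Bombieri norm of a polynomial.

**Lemma 1.** *We have $\|h_{[i]}\|=\|h(U)\|\le\|h\|_*$. If the pairs $(V_i,N_i)$ are independent and the $V_i$ are square integrable, then*

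$$\Big\|\sum_iV_i^\circ h_{[i]}\Big\|^2\le2\|h\|_*^2\sum_i\operatorname{Var}V_i .$$

*Proof.* The variable $t=1-e^{-\mathcal E/I}$ has density $I(1-t)^n$ on $(0,1)$. Also $|U|^2=v^2t/(1-t)$ and $\mathcal E\ge It$. For $k\le n$, beta integrals give

$$\mathbb E|U|^{2k}=v^{2k}\binom nk^{-1},\qquad\mathbb E(\mathcal E|U|^{2k})\ge\frac{I(k+1)}{I+1}\mathbb E|U|^{2k}\ge\frac{k+1}2\mathbb E|U|^{2k}.$$

Distinct powers of $U$ are orthogonal, as are products of the $u_l$ over distinct sets. So $\|h_{[i]}\|^2$ and $\|h(U)\|^2$ both equal $\sum_kh_k^2v^{2k}\binom nk^{-1}$.

For the second claim, write

$$\sum_iV_i^\circ e_k(u_l:l\ne i)=\sum_{|A|=k+1}\ \sum_{i\in A}V_i^\circ\prod_{l\in A\setminus\{i\}}u_l .$$

The inner sums are orthogonal for distinct sets $A$, including sets of different sizes. By Cauchy–Schwarz, the display has squared norm at most $(k+1)v^{2k}\binom nk\sum_i\operatorname{Var}V_i$. Multiply by $h_k^2\binom nk^{-2}$, sum over $k$, and apply the second beta bound. ∎

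**Lemma 2.** *Under the conditions on $\theta,I,d$ in Theorem 1, with constants depending only on $\theta$,*

$$\|F\|_*\lesssim1+\zeta,\qquad\|u\|_*\lesssim\sqrt{K/I},\qquad\|F-1\|_*\lesssim\zeta+(1+\zeta)\sqrt{K/I},$$

$$\|F-1+u\|_*\lesssim\zeta\big(1+\sqrt{K/I}\big)+(1+\zeta)K/I .$$

*Proof.* If $v=0$, then $U=0$ and the claims follow from $|r(\nu)|\le2e^{-dg}\le2\zeta$. Suppose $v>0$.

For complex $u$, write $\nu(1+u)=a+(b-a)p$ with $p=\sin^2(\phi/2)$, and let $y=|\operatorname{Im}\phi|$. Then

$$|\tilde r(u)|=\frac{|\cos d\phi|}{\cosh dg}\le2e^{d(y-g)},\qquad|p|+|1-p|=\cosh y.\tag{9}$$

Let $p_0=(\nu-a)/(b-a)$, so that $\operatorname{Var}N\le(b-a)^2p_0(1-p_0)$. If $|u|\le\ell(x)$, then $p=p_0+\sqrt{p_0(1-p_0)}\,\xi$ with $|\xi|^2\le e^{x/I}-1$. By Cauchy–Schwarz,

$$\cosh y=\sqrt{p_0}\,\big|\sqrt{p_0}+\sqrt{1-p_0}\,\xi\big|+\sqrt{1-p_0}\,\big|\sqrt{1-p_0}-\sqrt{p_0}\,\xi\big|\le\sqrt{1+|\xi|^2}\le e^{x/(2I)}.$$

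The definition of $\Lambda$ gives $dy\le\theta I[\Lambda\{d/(\theta I)\}+\log\cosh y]$. Therefore

$$|\tilde r(u)|\le2\zeta e^{\theta x/2}\qquad\text{whenever }|u|\le\ell(x).\tag{10}$$

It remains to divide by $1+u$. Since $(e^s-1)/s$ is increasing, $\ell(x+1)^2/\ell(x)^2\ge1+1/x$. Put $\eta=1/\{8(1+x)\}$. If both radii lay in $(1-\eta,1+\eta)$, this ratio would be less than $1+8\eta<1+1/x$. So on one of the two circles, $|1+u|\ge\eta$ throughout. The maximum modulus principle, applied to the polynomial $F$, gives

$$|F(U)|\le8(1+\mathcal E)\{1+2\zeta e^{\theta(\mathcal E+1)/2}\}.\tag{11}$$

Finally, $|U|^2\le(K/I)\mathcal Ee^{\mathcal E/I}$, and

$$F-1=-\tilde r-uF,\qquad F-1+u=-(1-u)\tilde r+u^2F .$$

Insert (10) and (11) and integrate. Each integral is bounded in terms of $\theta$ because $\theta+2/I\le(1+\theta)/2<1$. ∎

For the degree used in Theorem 2, we need one further bound:

$$d=\lfloor\theta^2\lambda_KI\rfloor\ge1\quad\Longrightarrow\quad\zeta\le e^{-(1-\theta)dg}\lesssim K/I.\tag{12}$$

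To see this, put $\lambda=d/(\theta I)\le\theta\lambda_K$. Since $\Lambda(\lambda)/\lambda^2$ is increasing, $\theta I\Lambda(\lambda)=d\Lambda(\lambda)/\lambda\le\theta dg$. Moreover $d\ge\theta^2\lambda_KI/2$, so (5) gives $dg\ge\theta^2I/K$.

## Appendix B. Proofs of Theorems 1 and 2

For the v-iATE, constants depend only on $M$, $\theta$ and the bounds on $f$. For the other estimands they may also depend on $K$.

### B.1 A covariance inequality

We use the theorem of Witsenhausen (1975): for independent pairs $(A_i,B_i)$, the maximal correlation between $(A_i)_i$ and $(B_i)_i$ is the largest of the individual maximal correlations. Thus, if each $U_j$ is a function of the period-$j$ data of a given set of clusters,

$$|\operatorname{Cov}(U_j,U_{j'})|\le\gamma_{jj'}\|U_j^\circ\|\,\|U_{j'}^\circ\|.\tag{13}$$

Fix a fold $\mathcal F$, and let $\mathcal O$ denote the other fold's records together with any randomness used in fitting. Call an array $(U_{ij})_{i\in\mathcal F}$ *admissible* if, given $\mathcal O$, it has one of two forms:

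1. $U_{ij}=\varphi_j(D_{ij};(D_{lj})_{l\in\mathcal F\setminus\{i\}})$, with $\varphi_j$ symmetric in its second group of arguments;
2. $U_{ij}=w_{ij}\varphi_j(D_{ij})$, with the h-cATE weight.

**Lemma 3.** *If $U$ is admissible and the constants $x_{ij}$ satisfy $\sum_{i\in\mathcal F}x_{ij}=0$ for each $j$, then*

$$\Big\|\sum_{i,j}x_{ij}U_{ij}\Big\|^2\lesssim\sum_{j,j'}\Gamma_{jj'}s_js_{j'}\sum_i|x_{ij}x_{ij'}|,\qquad s_j=\|U_{ij}\|.$$

*If row $i$ is a nonrandom function of cluster $i$ alone, the same bound holds for $U^\circ$ with arbitrary constants $x_{ij}$.*

*Proof.* Condition on $\mathcal O$, and read all moments conditionally for now. We first show that, for any real $x_j$,

$$\operatorname{Var}\Big(\sum_jx_jU_{ij}\Big)\lesssim\sum_{j,j'}\Gamma_{jj'}|x_jx_{j'}|s_js_{j'}.\tag{14}$$

For the first form this is (13). For the second, the sum equals $A/B$, where $A=\sum_jx_jN_{ij}\varphi_j/a$ and $B=\sum_jN_{ij}/(aT)\in[1,K]$. Then

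$$\|A/B-\mathbb EA/\mathbb EB\|\le\|A^\circ\|+|\mathbb EA|\,\|B^\circ\|.$$

We have $\|N_{ij}\varphi_j/a\|\le Ks_j$, and (13) gives $\|B^\circ\|^2\le K^2\bar\gamma$. Applying (13) to $A$ proves (14).

The rows are conditionally exchangeable. As the column sums of $x$ vanish, expanding the square gives, for any $l\ne l'$ in $\mathcal F$,

$$\mathbb E\Big(\sum_{i,j}x_{ij}U_{ij}\Big)^2=\frac12\sum_i\mathbb E\Big\{\sum_jx_{ij}(U_{lj}-U_{l'j})\Big\}^2\le2\sum_i\operatorname{Var}\Big(\sum_jx_{ij}U_{lj}\Big).$$

Apply (14), then remove the conditioning by Cauchy–Schwarz. The last claim follows from (14) and independence of the rows. ∎

### B.2 Proof of Theorem 1

Fix $z$ and omit it. Put $\delta_{ij}=\widehat m_{ij}-m_{ij}$. Then $\widehat\mu=T^{-1}\sum_jB_j-A$, where

$$B_j=\sum_iW_{ij}\{\alpha_{ij}(Y_{ij}-m_{ij})+\bar\alpha_{ij}m_{ij}\},\qquad A=\frac1T\sum_{i,j}(\alpha_{ij}-\bar\alpha_{ij})W_{ij}\delta_{ij}.$$

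For each $j$, the coefficients $\alpha_{ij}-\bar\alpha_{ij}$ sum to zero within each fold. Their absolute values are at most $1/n_j$ and sum to at most $2$. Hence

$$\sum_i|\alpha_{ij}-\bar\alpha_{ij}|\,|\alpha_{ij'}-\bar\alpha_{ij'}|\le2/\max(n_j,n_{j'}).\tag{15}$$

Consider the v-iATE. The array $W\delta$ is admissible, so $\mathbb EA=0$ by exchangeability. Write $B_j=\sum_iV_iF_{[i]}$, where $V_i=w_{ij}\{\alpha_{ij}(Y_{ij}-m_{ij})+\bar\alpha_{ij}m_{ij}\}$. The moment assumptions and $\mathbb Ew_{ij}^2\le K$ give

$$\sum_i\mathbb EV_i=\mu_j,\qquad\sum_i|\mathbb EV_i|\lesssim1,\qquad\sum_i\operatorname{Var}V_i\lesssim K/n_j.\tag{16}$$

Since $V_i$ and $F_{[i]}$ are independent, $\mathbb EB_j=\{1-r(\nu_j)\}\mu_j$. Together with $|\mu_j|\le M$, this proves the bias bound.

For the risk, take $m=0$, so that $\delta=\widehat m$. By (16) and Lemmas 1 and 2,

$$\|B_j-\mu_j\|\le\Big\|\sum_iV_i^\circ F_{[i]}\Big\|+\sum_i|\mathbb EV_i|\,\|F_{[i]}-1\|\lesssim\zeta+(1+\zeta)\sqrt{K/n_j}.$$

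Inequality (13) now bounds the variance of $T^{-1}\sum_jB_j$ as required. Assumption 3 gives $\|W_{ij}\widehat m_{ij}\|\le M\|W_{ij}\|\lesssim(1+\zeta)\sqrt K$. Lemma 3, applied to each fold with (15), then gives the required bound on $\|A\|^2$.

For the other estimands, let $\widetilde\mu$ be (3) with $w$ in place of $W$. With $m=0$, we have $\widetilde\mu-\mu=T^{-1}\sum_{i,j}\alpha_{ij}\{w_{ij}Y_{ij}(z)\}^\circ-A$, and Lemma 3 bounds both terms. For the cluster-average estimands, $\widehat\mu=\widetilde\mu$. For the h-iATE, put $\bar w=\bar N/\bar\nu\ge1/K$. Then

$$\widehat\mu-\mu=\{\widetilde\mu-\mu-\mu(\bar w-1)\}/\bar w,\qquad\|\bar w-1\|^2\lesssim\bar\gamma/I,\tag{17}$$

which completes the proof. ∎

### B.3 Proof of Theorem 2

**Step 1: the linear expansion.** Use the decomposition of B.2 with the functions $m$ of Section 3.3. Consider first the v-iATE. By (5) and $K\le I$, we have $d\to\infty$. Lemma 2 and (12) give

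$$\|F-1+u\|_*\lesssim K/I,\qquad\|W_{ij}-w_{ij}\|=\|w_{ij}\|\,\|F_{[i]}-1\|\lesssim K/\sqrt I.\tag{18}$$

Let $\bar u$ be the mean of all the $u_l$, and let $\bar u_{-i}$ be the mean omitting $i$. Then

$$B_j=\mu_j+\sum_iV_i^\circ-\mu_j\bar u+E_j,$$

$$E_j=\sum_iV_i(F-1+u)_{[i]}-\sum_iV_i^\circ\bar u_{-i}-\sum_i(\mathbb EV_i)(\bar u_{-i}-\bar u).$$

By Lemmas 1 and 2, (16) and (18), the three terms of $E_j$ have norms of order at most $(1+\sqrt{K/n_j})K/I$, $K/\sqrt{In_j}$ and $\sqrt K/I$. Thus $\|E_j\|\lesssim K/\sqrt{In_j}$. Each $E_j$ depends only on period $j$ and has mean $-\mu_jr(\nu_j)$. By (13), $\|T^{-1}\sum_jE_j\|\lesssim\Delta+\beta$.

Next, $T^{-1}\sum_j(\sum_iV_i^\circ-\mu_j\bar u)$ differs from $\sum_iL_i(z)$ by

$$T^{-1}\sum_{i,j}(\bar\alpha_{ij}-I^{-1})(w_{ij}m_{ij})^\circ .$$

Each arm is an interval in adoption order, so the number of its members in either fold is within $1/2$ of $n_j/2$. It follows that $|\bar\alpha_{ij}-I^{-1}|\lesssim1/(In_j)$. By Lemma 3, the display has norm $O(\Delta)$.

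Finally, split $W\delta=w\delta+(W-w)\delta$. The first array has entries of norm at most $\varepsilon_j$. By (18) and the conditional moment bounds, the second has entries of norm $O(K/\sqrt I)$. Applying Lemma 3 and (15) to each gives $\|A\|\lesssim\Delta$. This proves the first part of (7) for the v-iATE.

For the other estimands, apply the last two paragraphs to $\widetilde\mu$. There is no term $E_j$. For the cluster-average estimands this gives $\widehat\mu-\mu=\sum_iL_i(z)+O_p(\Delta)$. For the h-iATE it gives the same expansion for the numerator in (17). For all four estimands, Lemma 3 yields

$$\bar\sigma^2\lesssim\frac K{T^2}\sum_{z,j,j'}\frac{\Gamma_{jj'}}{\max(n_{zj},n_{zj'})},\qquad\text{and hence}\qquad\bar\sigma^2/I\lesssim\Delta^2.\tag{19}$$

So dividing by $\bar w=1+O_p(I^{-1/2})$ adds only $O_p(\Delta)$.

**Step 2: the variance estimator.** Work within one fold, and let $\mathcal S_j$ be its members in arm $z$ at period $j$. First compute $\widehat L_i(z)$ with $R,G$ in place of $\widehat R,\widehat G$. The result differs from $L_i(z)$ by

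$$-\frac1T\sum_j\Big\{\frac{\alpha_{ij}}{|\mathcal S_j|}\sum_{l\in\mathcal S_j}R^\circ_{lj}+\frac1{I|\mathcal F|}\sum_{l\in\mathcal F}G^\circ_{lj}\Big\},$$

where terms with empty $\mathcal S_j$ are zero. Apply Lemma 3 for each $i$ and sum over $i$. The entries of $R$ and $G$ have norms $O(\sqrt K)$. The coefficient sums are

$$\frac{|\mathcal S_j\cap\mathcal S_{j'}|^2}{T^2n_jn_{j'}|\mathcal S_j||\mathcal S_{j'}|}\quad\text{and}\quad\frac1{T^2I^2},$$

both at most $1/(T^2n_jn_{j'})$. The expected sum of squares is therefore $O(\Delta^2)$.

Now consider the effect of estimating $R$ and $G$ for the v-iATE. Extend $\widehat R$ to the whole fold by using $Y_{ij}(z)$. Then

$$\widehat R-R=(W-w)\{Y(z)-\widehat m\}-w\delta,\qquad\widehat G-G=(W-w)(\widehat m-\widehat c)+w\delta-w(\widehat c-c).$$

Every array on the right is admissible. By Jensen's inequality, $\widehat c^{\,2}$ has conditional mean at most $M^2$ given the period-$j$ sizes. Hence the terms containing $W-w$ have norms $O(K/\sqrt I)$.

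If the training arm is nonempty, let bars denote means over it. Then

$$\widehat c-\mu_j=\overline{w(Y-\mu_j)}+(\widehat c-\mu_j)(1-\overline w).$$

This arm has at least $n_j/3$ members, so conditioning on the sizes gives $\|\widehat c-\mu_j\|\lesssim\sqrt{K/n_j}$. If the arm is empty, then $n_j=1$ and the same bound is immediate. Independence of the folds gives $\|w(\widehat c-c)\|\lesssim K/\sqrt{n_j}$.

Subtracting from entry $i$ the mean over a set containing $i$ uses a coefficient vector with sum zero and Euclidean norm at most one. Apply Lemma 3 to each array and each $i$, and sum over $i$. The coefficient sums are at most $1/\{T^2\max(n_j,n_{j'})\}$ for $\widehat R-R$ and $1/(T^2I)$ for $\widehat G-G$. Each contribution is $O(\Delta^2)$.

For the cluster-average estimands, only the terms $w\delta$ are present. For the h-iATE, first use $w$ and $c$ in place of $W$ and $\widehat c$. Replacing $c$ by $\widehat\mu$ produces differences whose squares sum to $O\{(\widehat\mu-\mu)^2/I\}$. Replacing $w$ by $W$ multiplies every term by $1+O_p(I^{-1/2})$. By (19), both changes have sum of squares $O_p(\Delta^2)$. This proves (7).

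**Step 3: studentization.** Since $\sigma\lesssim\bar\sigma$, condition (8) implies that $\bar\sigma$, $\Delta$ and $\beta$ tend to zero. Taylor's theorem and (7) show that both $\widehat\tau-\tau-\sum_iL_i$ and $\{\sum_i(\widehat L_i-L_i)^2\}^{1/2}$ are $O_p(\Delta+\beta+\bar\sigma^2)=o_p(\sigma)$. The $L_i$ are independent and centered. The Lindeberg condition therefore gives $\sum_iL_i/\sigma\to\mathcal N(0,1)$ in distribution and $\sum_iL_i^2/\sigma^2\to1$ in probability. ∎

## Appendix C. Proof of Corollary 1 and Remark 2

In a balanced design, for each $z$,

$$\frac1T\sum_jn_{zj}^{-1/2}\lesssim I^{-1/2},\qquad\frac1T\sum_jn_{zj}^{-2}\lesssim\frac S{I^2}=o(H),\qquad\frac1{T^2}\sum_{j,j'}\frac{x_jx_{j'}}{\max(n_{zj},n_{zj'})}\le\frac8{IT}\sum_jx_j^2 .$$

For the last bound, average $x_j$ within steps and apply Hardy's inequality in the form $\sum_{s,s'}y_sy_{s'}/\max(s,s')\le4\sum_sy_s^2$ (Hardy et al., 1952).

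The matrix $\Gamma$ is bounded entrywise by $2\gamma_0$ plus a symmetric nonnegative matrix with bounded row sums. Using $\max(n,n')\ge\sqrt{nn'}$ for the latter part, we obtain

$$\Delta^2\lesssim\gamma_0\Big\{\frac{\sum_{z,j}\varepsilon_{zj}^2}{IT}+KH^2+\frac{K^2}{I^2}\Big\}+\frac1{T^2}\sum_{z,j}\Big\{\frac{\varepsilon^2_{zj}}{n_{zj}}+\frac K{n_{zj}^2}+\frac{K^2}{In_{zj}}\Big\}=o(\sigma^2).$$

In the same way, (19) gives $\bar\sigma^2\lesssim K(\gamma_0/I+H/T)\lesssim\sigma^2$. Since $T\ge S-1$, this bound is also $O(K/I)=o(1)$, so $\bar\sigma^2=o(\sigma)$.

For the v-iATE, $2dg=\{1+o(1)\}\theta^2\kappa_KI$. By (5), $\kappa_KI\to\infty$ and $\log(I/K)=o(\kappa_KI)$. The condition on $J$ therefore gives

$$\beta^2=o\{K/(IT)\}=o(KH/T).\tag{20}$$

This proves (8).

In the first case of Remark 2, $|L_i|\lesssim H=o(I^{-1/2})=o(\sigma)$. In the second, put $x_i=T^{-2}\sum_jn_{Z_{ij},j}^{-2}$. Then $\sum_ix_i=H/T$ and $\max_ix_i=o(H/T)$. Independence of the periods and $\mathbb Ew_{ij}^4\le K^3$ give

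$$\frac{\sum_i\mathbb EL_i^4}{\sigma^4}\lesssim\frac{K^2\sum_ix_i^2+K^3T^{-4}\sum_{z,j}n_{zj}^{-3}}{(KH/T)^2}\lesssim o(1)+\frac{KS}{I\log^2S}\to0 .$$

This is Lyapunov's condition. ∎

## Appendix D. Proofs of Proposition 1 and Theorem 3

### D.1 Proof of Proposition 1

Use no covariates, and let the data in periods $1$ and $J$ be constant. In rollout period $j$, let $N_{ij}=b$ with probability $p_j$ and $N_{ij}=a$ otherwise. Set $Y_{ij}(z)=\xi_{ij}+za/N_{ij}$, where the $\xi_{ij}$ are independent fair signs. Then $\tau=T^{-1}\sum_ja/\nu_j$. The numbers of large cells in each period are sufficient, with binomial probabilities $\mathsf B_k(p_j)=\binom Ikp_j^k(1-p_j)^{I-k}$.

**Two separated distributions for $p_j$.** All integrals below are with respect to $\mathrm d\phi/(2\pi)$ on $[-\pi,\pi]$. Put $\rho=e^{-g}$, $p(\phi)=\sin^2(\phi/2)$ and

$$\pi_\rho(\phi)=\frac{1-\rho^2}{|1-\rho e^{\mathrm i\phi}|^2},\qquad\psi(\phi)=\frac{(1-\rho^2)e^{\mathrm id\phi}}{(1-\rho e^{\mathrm i\phi})^2}.$$

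For real $\phi$ we have $|\psi|=\pi_\rho$, and $\int\psi=0$. Hence $\pi_\rho\pm\operatorname{Re}\psi$ are probability densities. The mean size at $p(\phi)$ is $\nu=(b-a)(\cosh g-\cos\phi)/2$, so $a/\nu=\pi_\rho/\sqrt K$. The Poisson integral formula gives $\int\psi\pi_\rho=\rho^d/(1-\rho^2)$. Since $1-\rho^2\le4/\sqrt K$, the means of $a/\nu$ under the two densities differ by at least $\rho^d/2$.

**Their binomial mixtures are close.** Let $b_k=\int\mathsf B_k\{p(\phi)\}\psi(\phi)$. We claim that there is a distribution $\widetilde\Pi$ on $[0,1]$ whose binomial mixture $\widetilde P$ satisfies

$$|b_k|\le(4T)^{-1/2}\widetilde P(k),\qquad k=0,\dots,I.\tag{21}$$

The function $\mathsf B_k\{p(\phi)\}$ is a trigonometric polynomial of degree at most $I$, while $\psi$ contains only frequencies $d$ and higher. If $d>I$, then $b_k=0$ and any $\widetilde\Pi$ works.

Otherwise $d_*<d\le I$, so $2I\Lambda(d/I)>\log(4T)$. We can then choose $y>0$ with $e^{-dy}\cosh^Iy\le(4T)^{-1/2}$. The integrand of $b_k$ is periodic and analytic on the closed upper half-plane, so we may shift $\phi$ to $\phi+\mathrm iy$. By the identity in (9),

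$$|\mathsf B_k\{p(\phi+\mathrm iy)\}|=(\cosh y)^I\,\mathsf B_k\{\tilde p(\phi)\},\qquad\tilde p(\phi)=|p(\phi+\mathrm iy)|/\cosh y\in[0,1].$$

Also $|\psi(\phi+\mathrm iy)|\le e^{-dy}\pi_{\rho e^{-y}}(\phi)$. Thus (21) holds with $\widetilde\Pi$ the distribution of $\tilde p(\phi)$ under the density $\pi_{\rho e^{-y}}$.

**Testing.** Let $\Pi_\pm$ be the equal mixture of $\widetilde\Pi$ and the distribution of $p(\phi)$ under $\pi_\rho\pm\operatorname{Re}\psi$. Their binomial mixtures satisfy $P_+(k)-P_-(k)=\operatorname{Re}b_k$ and $P_+(k)+P_-(k)\ge\widetilde P(k)$. By (21), reading $0/0$ as zero,

$$\sum_k\big\{\sqrt{P_+(k)}-\sqrt{P_-(k)}\big\}^2\le\sum_k\frac{|b_k|^2}{\widetilde P(k)}\le\frac1{4T}.$$

Draw the $p_j$ independently from $\Pi_+$ or from $\Pi_-$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the two distributions of the data are within total variation $1/2$.

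Put $s=\rho^d/16$. The two prior means of $\tau$ differ by at least $4s$, and each prior variance is at most $1/(4T)$. Consider the test that selects the prior mean nearer to $\widetilde\tau$. It is correct whenever $|\widetilde\tau-\tau|<s$ and $\tau$ is within $s$ of its prior mean. Under one of the priors it errs with probability at least $1/4$. Under that prior, Chebyshev's inequality gives

$$\Pr(|\widetilde\tau-\tau|\ge s)\ge\frac14-\frac1{4Ts^2}=\frac14-\frac{64e^{2dg}}T .$$

The supremum over $\mathcal P$ is at least this average. ∎

### D.2 Proof of Theorem 3

We need a second lower bound. Let the sizes be as in Remark 1, so that large cells carry half of the population weight. Let the outcomes take values $\pm1$, with mean zero in small cells. In large cells, give them mean $\pm(2z-1)t_{zj}$ under two hypotheses, where $0\le t_{zj}\le1/2$. The difference in $\tau$ and the Kullback–Leibler divergence satisfy

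$$\tau_+-\tau_-=\frac1T\sum_{z,j}t_{zj},\qquad\mathrm{KL}\lesssim\frac1K\sum_{z,j}n_{zj}t_{zj}^2.\tag{22}$$

When the divergence is at most $1/2$, Pinsker's inequality and the two-point testing argument give $\mathcal R\gtrsim\tau_+-\tau_-$.

For the upper bounds in (a) and (c), take $d=\lfloor\theta d_*\rfloor$, which tends to infinity. Then $\zeta^2\le e^{-2dg}(4T)^\theta$, and (6) gives

$$\|\widehat\tau-\tau\|^2\lesssim e^{-2dg}(1+KHT^{\theta-1})+KH/T.\tag{23}$$

In a balanced design $H\lesssim(\log J)/I$. The condition in (a) therefore implies $KH=o(\log^2J)$. By (5), it also implies $gd_*\to\infty$.

*Part (a).* Sufficiency follows from (23) with $\theta=1/2$. For necessity, suppose $K\gtrsim d_*^2$ along a subsequence. Then $K\to\infty$ and $g\lesssim K^{-1/2}$, so $g(d_*+1)$ is bounded. Pass to a further subsequence on which $T\to\infty$ or $T$ is bounded. In the first case, Proposition 1 bounds $\mathcal R$ away from zero. In the second case $K\gtrsim IT$, and (22) with a small constant $t_{zj}$ does the same.

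*Part (b).* Choose $\theta$ so that $\theta^2$ exceeds the limit superior, and take $d=\lfloor\theta^2\lambda_KI\rfloor$. Then (6), (12) and (20) give $\mathcal R^2\lesssim KH/T$.

For the lower bound, let $c_0>0$ be small and put

$$t_{zj}=\frac{c_0}{n_{zj}}\sqrt{\frac K{TH}}\;\mathbb I\Big(n_{zj}\ge\frac I{2\sqrt S}\Big).$$

Since $TH\ge2S/I$, we have $t_{zj}\le c_0\sqrt{2K/I}\le1/2$ for large $I$. The divergence in (22) is $O(c_0^2)$. Since $\sum_{\sqrt S/2\le s<S}1/s\gtrsim\log S$, the retained terms make up at least a fixed fraction of $\sum_{z,j}1/n_{zj}=TH$. Hence $\tau_+-\tau_-\gtrsim\sqrt{KH/T}$.

*Part (c).* Put $t=\log(4T)/(2I)$ and $\lambda_*=d_*/I$. For some $\epsilon>0$ and all large $I$, we have $t\ge(1+\epsilon)^2g\lambda_K$. If $\lambda_*\le(1+\epsilon)\lambda_K$, then $g\lambda_*\le t/(1+\epsilon)$. Otherwise $\lambda_K<1$, so $\Lambda(\lambda_K)=g\lambda_K$ and

$$t\ge\Lambda(\lambda_*)\ge(\lambda_*/\lambda_K)^2\Lambda(\lambda_K)\ge(1+\epsilon)g\lambda_* .$$

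In both cases,

$$gd_*\le\frac{\log(4T)}{2(1+\epsilon)}.\tag{24}$$

Since $gd_*\to\infty$, this forces $T\to\infty$. Since $d_*\to\infty$, it also gives $e^{-g(d_*+1)}\ge T^{-1/2+2\eta}$ for some $\eta>0$ and all large $I$. Proposition 1 now yields $\mathcal R\ge\exp\{-(1+o(1))gd_*\}$. Because $KH=o(\log^2T)$, it also yields the stated probability bound.

Finally, (23) and (24) give $\mathcal R\lesssim e^{-g\lfloor\theta d_*\rfloor}$ for each fixed $\theta<1$. Letting $\theta$ increase to one sufficiently slowly gives the matching upper bound. ∎
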